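# Identifying Binary Treatment Effects without an Exclusion Restriction under Additive Errors of Finite Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected instrumental variable framework of Chen and Cui (2026) identifies the average treatment effect when the direct effects of the instruments lie in a known space that omits the propensity score. We show that, for a binary treatment, the instruments may in addition shift each potential outcome by an arbitrary unknown function. We require that the conditional laws of the remaining error span a finite-dimensional space, which need not be known, and that they have exponential moments and satisfy a Fourier nondegeneracy condition. We also require that the propensity score agree with no member of the projection space on a set of positive probability. In particular, suppose that $Y=g(A,Z)+\epsilon$, where such an error is independent of $Z$ and the propensity score has no atoms. Then $g$ is identified up to a constant, with no excluded variable, functional form or selection model. When the potential outcomes share a common error, we characterize when the projection space can also be left unknown. For a binary instrument, a constant effect and an independent error, we construct a uniformly valid confidence set. In that setting we find the minimax error, with its exact constant, for normal and logistic errors. It is logarithmic in the sample size.

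**Keywords:** Average treatment effect, Characteristic function, Exclusion restriction, Invalid instrumental variable, Minimax estimation, Projected instrumental variable

## 1 Introduction

### 1.1 Background

Instrumental variable (IV) methods require that the instrument affect the outcome only through the treatment. This exclusion restriction is often doubtful, and many methods weaken it; see Kang et al. (2025) for a review. Some assume that a majority or plurality of the instruments are valid (Kang et al., 2016; Guo et al., 2018). Others assume that at least a given number are valid and use interactions among them (Sun et al., 2023).

Chen and Cui (2026) bring interaction-based methods and instrumented difference-in-differences into one framework. Their projected IV (PIV) condition places the conditional mean of the untreated outcome in a known space $\mathcal S$. The part of the propensity score that lies outside $\mathcal S$ then identifies the average treatment effect (ATE). Enlarging $\mathcal S$ admits more direct effects but leaves less of the propensity score to work with. When the direct effects are unrestricted, nothing is left.

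Existing results for unrestricted direct effects constrain the way treatment depends on the unobservables (Lewbel, 2012; Tchetgen Tchetgen et al., 2021; Liu et al., 2023; Liu et al., 2026). They also require that the instrument not modify the treatment effect. This paper asks whether direct effects can be left unrestricted in both treatment arms, and whether the analyst needs to know $\mathcal S$.

### 1.2 Our contributions

Our starting point is that a binary treatment disappears modulo a constant. If two candidate effects differ by $\delta$, their residuals differ by $0$ or $\delta$, so they coincide modulo $\delta$. This holds however treatment was selected. We draw four results from it.

First, we prove a rigidity theorem. Suppose that the outcome is a function of treatment and instruments plus an error whose conditional laws span a finite-dimensional space. If the error is regular (Definition 2.2) and the propensity score has no atoms, the function is unique up to a function with countably many values. Neither the space nor its dimension has to be known.

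Second, under these conditions and a strengthened form of relevance, the ATE is identified whenever the PIV conditions hold after some unknown shift of each potential outcome. This covers a common error with unrestricted selection. It also covers additive selection with unrestricted heterogeneity of the treatment effect in the unobservables. Counterexamples show that none of the added conditions can simply be deleted.

Third, for a common regular error and an atomless propensity score, we give a necessary and sufficient condition for identification when $\mathcal S$ is unknown.

Fourth, we determine the statistical cost of dropping exclusion for a binary instrument, a constant effect and an independent error. For normal errors with standard deviation $\sigma$, the minimax error is asymptotic to $\pi\sigma/\sqrt{\log n}$. An estimator that does not know the error law attains it.

Section 2 contains the first two results, and Sections 3 and 4 the other two. Section 5 compares them with earlier work, and Section 6 discusses their limits. All proofs are in the Appendix.

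### 1.3 Notation

Let $Y\in\mathbb R$ be the outcome, $A\in\{0,1\}$ the treatment and $Z\in\mathbb R^{d_Z}$ the instruments. The potential outcomes satisfy $Y=Y(A)$, and in Sections 2 and 3 they are square integrable. The propensity score is $p(z)=\Pr(A=1\mid Z=z)$. The symbol $\pi$ always denotes the number. Null sets refer to the law of $Z$.

Throughout, $\mathcal S$ is a closed linear subspace of $L_2(Z)$ that contains the constants, and $\mathcal S^\perp$ is its orthogonal complement. We suppress measured covariates, since Sections 2 and 3 can be applied at each covariate value.

## 2 Shifted PIV framework

### 2.1 A toy example

Let $Z$ be binary, and suppose that
$$Y=\beta A+s(Z)+\epsilon,\qquad \epsilon\perp\!\!\!\perp Z,\qquad \mathbb E|\epsilon|<\infty. \tag{2.1}$$
The function $s$ is unknown, and $A$ may depend on $(Z,\epsilon)$ in any way. The conditional mean $\mathbb E[Y\mid Z]$ says nothing about $\beta$.

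Suppose that $\beta-\delta$ also fits the data, with $\delta\ne0$. Then $\epsilon+\delta A-cZ$ is independent of $Z$ for some $c$. Comparing means gives $c=\delta\{p(1)-p(0)\}$. Now compare characteristic functions at $T=2\pi/\delta$, where $e^{\mathrm iT\delta A}=1$. Writing $\phi$ for the characteristic function of $\epsilon$, we get
$$\phi(T)=\phi(T)\,e^{-2\pi\mathrm i\{p(1)-p(0)\}}.$$
If $0<|p(1)-p(0)|<1$, this forces $\phi(T)=0$. Hence $\beta$ is identified whenever $\phi$ has no real zeros.

Two difficulties arise in general. If the effect varies with $z$, each value of $z$ may give information at different frequencies. If the error law varies with $z$, there is no common $\phi$ to compare. The next two subsections deal with both.

### 2.2 Errors of finite rank

**Definition 2.1 (Finite rank).** Let $\{M_z\}$ be a family of sub-probability measures on $\mathbb R$, measurable in $z$. It has *finite rank* if the measures $M_z$, for $z$ outside a null set, span a finite-dimensional space. A random variable has finite rank if its conditional laws given $Z=z$ do.

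An error independent of $Z$ has rank one. More generally, $\epsilon$ has finite rank if $\epsilon\perp\!\!\!\perp Z\mid W$ for an unobserved $W$ with finitely many values, as in population stratification. The mean, variance and shape of such an error may all depend on $Z$.

**Proposition 1.** The family $\{M_z\}$ has finite rank if and only if one finite-dimensional subspace of $L_2(Z)$ contains the functions $z\mapsto M_z(C)$ for all Borel sets $C$. In that case, the coordinates of $M_z$ in any basis of the span are bounded and measurable.

Thus $\epsilon$ has finite rank when the mean restriction of a PIV holds for every bounded transformation of $\epsilon$, with one unspecified finite-dimensional space.

**Definition 2.2 (Regular error).** Let $\phi_z(t)=\mathbb E[e^{\mathrm it\epsilon}\mid Z=z]$. We call $\epsilon$ *regular* if, for almost every $z$:

(a) $\mathbb E[e^{c|\epsilon|}\mid Z=z]<\infty$ for some $c>0$;

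(b) for every $T\neq0$, $\phi_z(kT)\ne0$ for infinitely many positive integers $k$.

Condition (b) says that the error, reduced modulo any constant, does not have a trigonometric polynomial as its density. Normal, logistic, Laplace and gamma laws are regular, because their characteristic functions have no zeros. Finite normal mixtures are also regular. At high frequencies the components of smallest variance dominate, and their phases nearly align for infinitely many $k$.

### 2.3 Rigidity of the shifts

**Theorem 1 (Rigidity).** Suppose that $p(Z)$ has no atoms and that
$$Y=g(A,Z)+\epsilon=\tilde g(A,Z)+\tilde\epsilon,$$
where $g$ and $\tilde g$ are measurable, $\epsilon$ and $\tilde\epsilon$ have finite rank, and $\epsilon$ is regular. Then, for $a=0,1$, the function $g(a,\cdot)-\tilde g(a,\cdot)$ takes only countably many values outside a null set.

The theorem places no restriction on how $A$ depends on $\epsilon$. It does not require the two errors to have the same rank.

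**Remark 2.1.** Suppose also that $Z$ has a positive density on a connected open set on which $g-\tilde g$ is locally Lipschitz. The gradient of a Lipschitz function vanishes almost everywhere on each level set. The two differences in Theorem 1 are therefore constant on that open set.

**Remark 2.2.** Discreteness of the treatment is essential. Consider a continuous treatment $A=m(Z)+V$ with $(\epsilon,V)\perp\!\!\!\perp Z$. Then $\epsilon+\delta\{A-m(Z)\}$ is independent of $Z$ for every $\delta$, so the conclusion fails.

### 2.4 Identification with shifted PIV

**Definition 2.3 (Shifted $\mathcal S$-PIV).** We call $Z$ a *shifted $\mathcal S$-PIV* if there are functions $g(0,\cdot),g(1,\cdot)\in L_2(Z)$ such that the errors $\epsilon(a)=Y(a)-g(a,Z)$ satisfy:

(a) $\mathbb E[\epsilon(0)\mid Z]\in\mathcal S$;

(b) $\mathrm{Cov}\{Aq(Z),\epsilon(1)-\epsilon(0)\}=0$ for all $q\in\mathcal S^\perp$;

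(c) the realized error $\epsilon=\epsilon(A)$ has finite rank.

With $g=0$, conditions (a) and (b) are Definition 2.4 of Chen and Cui (2026). Here $g$ is unknown and unrestricted. Condition (c) cannot be omitted. Without it, any constant effect $\beta$ fits the data, with $g(a,Z)=\beta a+\mathbb E[Y-\beta A\mid Z]$ and $\epsilon(0)=\epsilon(1)$.

**Definition 2.4 (Strong $\mathcal S$-relevance).** We call $Z$ *strongly $\mathcal S$-relevant* if $\Pr\{p(Z)=s(Z)\}=0$ for every $s\in\mathcal S$.

This implies that $p(Z)$ has no atoms, and for $\mathcal S=\mathbb R$ the two conditions are the same. Suppose that $Z$ has a density on a connected open set on which $p$ and the members of $\mathcal S$ are analytic. Then strong relevance reduces to $p\notin\mathcal S$, the relevance condition of Chen and Cui.

**Theorem 2 (Identification).** Suppose that $Z$ is a shifted $\mathcal S$-PIV, that it is strongly $\mathcal S$-relevant, and that $\epsilon$ is regular. Then there are a measurable function $\tilde g$ and a number $\tilde\theta$ such that
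$$\tilde\epsilon=Y-\tilde g(A,Z)\ \text{ is square integrable and has finite rank},\qquad \mathbb E[\tilde\epsilon-\tilde\theta A\mid Z]\in\mathcal S. \tag{2.2}$$
All solutions of (2.2) give the same function $\tilde\theta+\tilde g(1,Z)-\tilde g(0,Z)$ almost surely, and
$$\mathbb E[Y(1)-Y(0)]=\tilde\theta+\mathbb E[\tilde g(1,Z)-\tilde g(0,Z)].$$

Condition (2.2) involves only the law of $(Y,A,Z)$, so the ATE is identified. We give two consequences. They parallel the two alternative conditions that Wang and Tchetgen Tchetgen (2018) use with a valid IV.

**Corollary 2.1 (Unrestricted selection).** Suppose that $Y(a)=g(a,Z)+\epsilon$, where $\epsilon$ is regular and independent of $Z$, and that $p(Z)$ has no atoms. If $Y-\tilde g(A,Z)$ is independent of $Z$, then $\tilde g(a,Z)-g(a,Z)$ is almost surely one constant, the same for both values of $a$.

**Example 2.1 (Unrestricted heterogeneity).** Suppose that $\{\epsilon(0),\epsilon(1),U\}\perp\!\!\!\perp Z$ and
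$$\Pr\{A=1\mid Z,U,\epsilon(0),\epsilon(1)\}=p(Z)+\sum_{l=1}^L b_l(U)s_l(Z),$$
where $s_l\in\mathcal S$ and each $b_l(U)$ is bounded with mean zero. The usual additive IV model is the case $L=1$, $s_1=1$. Let $u$ be an indicator function or the identity, and put $D=u\{\epsilon(1)\}-u\{\epsilon(0)\}$. Then
$$\mathbb E[AD\mid Z]=p(Z)\,\mathbb E[D]+\sum_{l=1}^L s_l(Z)\,\mathbb E[b_l(U)D].$$
Taking $u$ to be the identity gives Definition 2.3(b). Since $u(\epsilon)=u\{\epsilon(0)\}+AD$, taking indicators gives (c). Thus finite rank is automatic in this model. Under regularity and strong relevance, Theorem 2 identifies the ATE for arbitrary $g$, however the individual effect depends on $U$.

The next result shows that each remaining hypothesis has a role, already when $\mathcal S=\mathbb R$.

**Proposition 2 (Sharpness).** In each case below there are two structures of the form $Y(a)=g(a,Z)+\epsilon$, with $\epsilon\perp\!\!\!\perp Z$, that have the same observed law and different ATEs.

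(a) $p(Z)$ has no atoms, and both errors have exponential moments.

(b) $p(Z)$ has no atoms, and both errors have finite variance and a characteristic function without zeros.

(c) Both errors are regular, and $p(Z)$ takes exactly $m$ values, for any given $m\ge2$.

## 3 An unknown projection space

Theorem 2 asks the analyst to specify $\mathcal S$. We now remove that requirement in the model
$$Y(a)=g(a,Z)+\epsilon,\qquad \epsilon\text{ has finite rank}. \tag{3.1}$$
The instruments may violate both exclusion and independence. Nothing is known about the number or the weights of the latent strata.

We say that *selection has finite rank on a set $B$* if the family
$$M_z(C)=I\{z\in B\}\Pr(A=1,\ \epsilon\in C\mid Z=z)$$
has finite rank.

**Theorem 3 (Necessary and sufficient condition).** Suppose that (3.1) holds, $\epsilon$ is regular, and $p(Z)$ has no atoms.

(a) If selection has finite rank on no set of positive probability, then every structure of the form (3.1) with the same observed law has the same effect $g(1,Z)-g(0,Z)$ almost surely.

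(b) Otherwise, every real number is the ATE of some structure of the form (3.1) with the same observed law.

**Example 3.1 (Probit selection with latent strata).** Let $\epsilon\perp\!\!\!\perp Z\mid W$, where $W$ has finitely many values, each with positive probability given $Z$. Let $\epsilon$ be unbounded in both directions, and let
$$\Pr(A=1\mid Z,\epsilon)=\Phi\{c(Z)+\lambda\epsilon\},$$
where $\Phi$ is the standard normal distribution function, $\lambda\ne0$, and $c(Z)$ has no atoms.

Any two conditional laws of $\epsilon$ have a density ratio bounded away from zero and infinity. Moreover, if $c<c'$, then $\Phi(c+\lambda e)/\Phi(c'+\lambda e)\to0$ as $\lambda e\to-\infty$. Hence the measures $M_z$, $z\in B$, with distinct values of $c(z)$ are linearly independent. The condition of Theorem 3(a) therefore holds.

If $\lambda=0$, we are in case (b), because the treatment itself could serve as a latent stratum. Knowledge of $\mathcal S$ is what rules out that explanation in Theorem 2.

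## 4 Estimation with a binary instrument

### 4.1 A confidence set

We return to model (2.1) and observe $n$ independent copies of $(Y,A,Z)$. Fix $\kappa\in(0,1/2)$ and assume that
$$\Pr(Z=1)\in[\kappa,1-\kappa],\qquad |p(1)-p(0)|\in[\kappa,1-\kappa]. \tag{4.1}$$
The selection function $\lambda(z,e)=\Pr(A=1\mid Z=z,\epsilon=e)$ is unrestricted.

Let $n_z$ be the number of observations with $Z=z$, and put
$$\hat\chi_z(t;b)=\frac1{n_z}\sum_{j:Z_j=z}e^{\mathrm it(Y_j-bA_j)},\qquad \hat r=\sqrt{\frac{\log n}{\min(n_0,n_1)}},\qquad r_n=\sqrt{\frac{\log n}{n}}.$$
We retain the values $b$ for which the two residual laws look like translates of each other:
$$\mathcal C_n=\Big\{b:\ \sup_{|t|\le n}\big|\hat\chi_1(t;b)-e^{\mathrm itc}\hat\chi_0(t;b)\big|\le20\hat r\ \text{ for some }c\in\mathbb R\Big\}.$$
If $n_0n_1=0$, set $\mathcal C_n=\mathbb R$. Define $\hat\beta=(\inf\mathcal C_n+\sup\mathcal C_n)/2$, with $\hat\beta=0$ if $\mathcal C_n$ is empty or unbounded.

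**Theorem 4 (Coverage and length).** Assume (2.1) and (4.1).

(a) For each $M\ge1$ there is a constant $C=C(\kappa,M)$ such that the following holds with probability tending to one, uniformly over structures with $\mathbb E|\epsilon|\le M$. The set $\mathcal C_n$ contains $\beta$, and every $b\in\mathcal C_n$ satisfies
$$|b-\beta|\le Cr_n\qquad\text{or}\qquad \Big|\phi\Big(\frac{2\pi}{b-\beta}\Big)\Big|\le Cr_n.$$

(b) Fix a structure for which $\phi$ has no real zeros and $\lambda(1,\epsilon)-\lambda(0,\epsilon)$ is not almost surely constant. Then $\mathcal C_n$ has diameter $O_p(r_n)$.

Part (b) gives a nearly parametric rate when the instrument interacts with the error in the selection function. This rate is not uniform, as we show next.

### 4.2 Minimax error

Let $\mathcal P(f)$ be the class of structures that satisfy (2.1) and (4.1) and have error density $f$. Fix $\alpha\in(0,1/2)$. Let $R_n(f)$ be the infimum of the radii $R$ for which some estimator $\check\beta$ satisfies
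$$\sup_{\mathcal P(f)}\Pr(|\check\beta-\beta|>R)\le\alpha.$$
The estimator in this definition may depend on $f$.

**Theorem 5 (Minimax error).**

(a) Let $f$ be unimodal and absolutely continuous, with a finite mean and a derivative of bounded variation. There are constants $c_0,\delta_0>0$, depending on $(f,\kappa,\alpha)$, such that $R_n(f)\ge\delta/2$ whenever
$$0<\delta\le\delta_0\qquad\text{and}\qquad\sum_{k\ge1}|\phi(2\pi k/\delta)|\le c_0n^{-1/2}.$$

(b) For normal errors with standard deviation $\sigma$, and for logistic errors with scale $\sigma$, respectively,
$$R_n(f)\sim\frac{\pi\sigma}{\sqrt{\log n}}\qquad\text{and}\qquad R_n(f)\sim\frac{2\pi^2\sigma}{\log n}.$$
For Laplace errors, $n^{-1/4}\lesssim R_n(f)\lesssim(n/\log n)^{-1/4}$. The estimator $\hat\beta$, which does not use $f$, attains all three upper bounds.

As in deconvolution (Fan, 1991), the decay of a characteristic function governs the rate.

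## 5 Connections to existing literature

### 5.1 Invalid instruments

Theorem 2 and Theorem 1 of Chen and Cui (2026) are not nested. Their result needs only moment restrictions and permits discrete instruments. Ours adds distributional conditions and strong relevance, and in return allows arbitrary shifts in both arms. The second condition in (2.2) is their outcome bridge equation, applied to the shifted outcome.

Several methods allow a single instrument to have a direct effect. Lewbel (2012) and Tchetgen Tchetgen et al. (2021) restrict the conditional covariance of the treatment and the error. Liu et al. (2023) assume homogeneous selection bias on the odds ratio scale. Liu et al. (2026) identify the effect on the treated under multiplicative selection and a direct effect common to both arms. Corollary 2.1 assumes a common independent error instead, and it restricts neither selection nor effect modification by $Z$.

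### 5.2 Selection models

Corollary 2.1 concerns a nonparametric version of the dummy endogenous variable model of Heckman (1978). In that model and in related selection models, identification without exclusion has been obtained in three main ways. One uses joint normality. Another combines a linear outcome index with a nonlinear propensity score (Escanciano et al., 2016; Pan et al., 2024). A third uses limits in which selection vanishes or stops depending on covariates (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013). We know of no published result that leaves both $g$ and selection unrestricted. The example in Proposition 2(a) is a version of the uniform selection model of Olsen (1980), which is known to need an exclusion restriction.

Full independence of an *excluded* instrument has been used for identification by Loh (2019), among others. Estimation by minimizing a distance from independence is studied by Brown and Wegkamp (2002). Identification through characteristic functions, outside an exceptional family of laws, goes back to Reiersøl (1950); see also Schennach and Hu (2013). The link between a law reduced modulo a constant and its characteristic function on a lattice is classical (Feller, 1971, Chapter XIX).

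## 6 Discussion

For a binary treatment and regular errors of finite rank, the outcome distribution separates arbitrary location shifts from confounding. Under the conditions of Theorems 2 and 3, this makes an exclusion restriction unnecessary.

The results have three limits. First, whatever dependence of the error on $Z$ remains after the shifts must have finite rank. A continuously varying scale factor usually violates this. Second, we give an estimator and rates only for model (2.1), and estimation in the general setting remains open. Third, Theorem 5 shows that the worst-case cost of dropping exclusion is large. A valid instrument gives a root-$n$ rate, whereas the uniform rate here is logarithmic for normal errors.

# Appendix

## A Proof of Propositions

### A.1 Proof of Proposition 1

Suppose that the $M_z$ span a finite-dimensional space. The functionals $M\mapsto M(C)$ separate its points, so they span its dual. Each coordinate of $M_z$ is therefore a fixed finite linear combination of the functions $M_z(C)$, and is bounded and measurable. Every function $z\mapsto M_z(C)$ lies in the span of these coordinates.

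Conversely, let $v_1,\dots,v_r$ be an orthonormal basis of a space that contains all the functions $M_z(C)$. Define finite signed measures $N_l(C)=\mathbb E[v_l(Z)M_Z(C)]$. For each $C$, we have $M_z(C)=\sum_lv_l(z)N_l(C)$ for almost every $z$. Outside one null set this holds for all half-lines with rational endpoints, and hence for all Borel sets. ∎

### A.2 Proof of Proposition 2

*Part (a).* Let $\eta$, $V$ and $Z$ be independent, with $\eta$ normal and $V$ uniform on $(0,1)$. Take any $p$ such that $p(Z)$ has no atoms, and any $\delta>0$. Set $A=I\{V\le p(Z)\}$. Given $(Z,\eta)$, the variable $\tilde V=V+A-p(Z)$ is a rotation of $V$ modulo one, so it is again uniform. Therefore
$$Y:=\eta+\delta V=-\delta A+\delta p(Z)+(\eta+\delta\tilde V) \tag{A.1}$$
has two representations, with effects $0$ and $-\delta$. Both errors are independent of $Z$, and they have the same law.

*A construction for parts (b) and (c).* Let $u_\delta$ be the uniform density on $[0,\delta]$, and let a hat denote the characteristic function of a density. Suppose that we have:

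- a positive density $f$ with $\hat f>0$, and a symmetric density $h$;
- a bounded function $\delta(z)\ge\delta_1>0$;
- densities $h_z\le Kf$, for a constant $K$, such that $h=h_z*u_{\delta(z)}$ for every $z$.

Let $\epsilon$ have density $f$ and be independent of $Z$. With $c=\delta_1/(2K)$, set
$$\Pr(A=1\mid Z=z,\epsilon=e)=\frac{c\,h_z(e)}{\delta(z)f(e)}.$$
Then $p(z)=c/\delta(z)$. Given $Z=z$, the variable $\tilde\epsilon=\epsilon+\delta(Z)A$ has characteristic function
$$\hat f(t)+\{e^{\mathrm it\delta(z)}-1\}\frac{c\,\hat h_z(t)}{\delta(z)}=\hat f(t)+\mathrm itc\,\hat h(t).$$
This does not depend on $z$, and its real part is positive. Thus $Y=\epsilon=-\delta(Z)A+\tilde\epsilon$ gives two structures with ATEs $0$ and $-\mathbb E\delta(Z)$. The two errors differ by a bounded amount, so they satisfy the same moment conditions.

*Part (c).* Let $Z$ be uniform on $\{1,\dots,m\}$, let $\delta(z)=z$, and let $f$ be standard normal. Let $h$ be the centered version of $u_1*\dots*u_m$. Then $h_z$ can be taken to be a translate of the convolution of the other $m-1$ factors. It is bounded and compactly supported, so $h_z\le Kf$ for some $K$.

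*Part (b).* Let $f$ be the Student density with three degrees of freedom. Then $f(e)\asymp(1+|e|)^{-4}$ and $\hat f(t)=(1+\sqrt3|t|)e^{-\sqrt3|t|}$. Let $h$ be the convolution of $f$ with the density proportional to $\{\sin(e/4)/e\}^4$. Then $h$ is symmetric, $h\asymp f$, and $\hat h$ vanishes outside $[-1,1]$.

Choose a smooth even function $\zeta$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $0\le\delta\le1$, let $J_\delta$ be the real function with Fourier transform $\zeta/\hat u_\delta$, where $\hat u_0=1$. Then $h*J_0=h$ and $h*J_\delta*u_\delta=h$. Also, $J_\delta\to J_0$ in the Schwartz space as $\delta\to0$. Since $h(e-x)\lesssim h(e)(1+|x|)^4$,
$$|h*J_\delta-h|\lesssim h\int(1+|x|)^4|J_\delta(x)-J_0(x)|\,dx.$$
Hence there is $\delta_1>0$ such that $h*J_\delta$ is a density between $h/2$ and $2h$ for all $\delta\le2\delta_1$. Take $Z$ uniform on $[\delta_1,2\delta_1]$, $\delta(z)=z$ and $h_z=h*J_z$. ∎

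## B Proof of Theorems

### B.1 Proof of Theorem 1

We use two lemmas, proved in Appendix C. The first handles frequencies that vary with $z$.

**Lemma B.1.** Let $\phi_1,\dots,\phi_r$ and $\tilde\phi_1,\dots,\tilde\phi_{\tilde r}$ be real-analytic functions from $\mathbb R$ to $\mathbb C$ that equal one at zero. There is a countable set $N\subset\mathbb R$ with the following property. Let $G=\sum_lw_l\phi_l$ and $\tilde G=\sum_l\tilde w_l\tilde\phi_l$, where $\sum_lw_l=\sum_l\tilde w_l=1$. Suppose that $T\notin N$, $\omega\in\mathbb C$ and
$$\tilde G(kT)=\omega^kG(kT)\qquad\text{for all integers }k\ge1.$$
Then $\tilde G(t)=e^{ct}G(t)$ on $\mathbb R$ for some $c\in\mathbb C$.

The set $N$ does not depend on the weights or on $\omega$. The second lemma handles a fixed frequency.

**Lemma B.2.** Let $w=(w_1,\dots,w_r)$, $\tilde w=(\tilde w_1,\dots,\tilde w_{\tilde r})$ and $\omega$ be measurable complex functions on a set $B$ of positive probability. Suppose that, for more than $r\tilde r$ positive integers $k$, there are complex linear forms $\ell_k$ and $\tilde\ell_k$ with
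$$\omega^k\ell_k(w)=\tilde\ell_k(\tilde w)\ne0\qquad\text{everywhere on }B.$$
Then $\omega$ is constant on a subset of $B$ of positive probability.

*Setup.* Put $\Delta=g(0,\cdot)-\tilde g(0,\cdot)$ and $\delta=g(1,\cdot)-\tilde g(1,\cdot)-\Delta$. Then
$$\tilde\epsilon=\epsilon+\Delta(Z)+\delta(Z)A. \tag{B.1}$$
Fix a regular conditional law of $(\epsilon,A)$ given $Z$. Through (B.1) it determines one for $\tilde\epsilon$. Discard a null set so that, for all remaining $z$, Definition 2.2 holds, $p(z)$ is irrational, and the conditional laws of each error lie in a finite-dimensional space.

By (B.1), the conditional laws of $\tilde\epsilon$ also have exponential moments. For each error, choose a basis of the span from among its remaining conditional laws. The conditional characteristic functions are then
$$\phi_z=\sum_{l=1}^rw_l(z)\phi_l,\qquad\tilde\phi_z=\sum_{l=1}^{\tilde r}\tilde w_l(z)\tilde\phi_l.$$
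The basis functions are analytic on $\mathbb R$. The weights sum to one, and they are bounded and measurable by Proposition 1. Because $A$ is an integer,
$$\tilde\phi_z(t)=e^{\mathrm it\Delta(z)}\phi_z(t)\qquad\text{whenever }t\delta(z)\in2\pi\mathbb Z. \tag{B.2}$$

*Step 1: $\delta$ takes countably many values.* Let $N$ be given by Lemma B.1. Suppose that $\delta(z)\ne0$ and $T=2\pi/\delta(z)\notin N$. By (B.2), the lemma applies with $\omega=e^{\mathrm iT\Delta(z)}$. It gives $\tilde\phi_z(t)=e^{ct}\phi_z(t)$ for all $t$. Differentiating at zero and using (B.1), we find $c=\mathrm i\{\Delta(z)+\delta(z)p(z)\}$. Comparison with (B.2) at $t=kT$ yields
$$\phi_z(kT)\{e^{2\pi\mathrm ikp(z)}-1\}=0\qquad\text{for all }k\ge1.$$
Since $p(z)$ is irrational, this contradicts Definition 2.2(b). Hence $\delta(z)=0$ or $2\pi/\delta(z)\in N$.

*Step 2: $\Delta$ takes countably many values almost surely.* Let $D$ be the countable set of atoms of $\Delta(Z)$, and suppose that $\Pr\{\Delta(Z)\notin D\}>0$. By Step 1, there is a set of positive probability on which $\Delta\notin D$ and $\delta$ equals a constant $\delta_0$. Put $T=2\pi/\delta_0$ if $\delta_0\ne0$, and $T=1$ otherwise.

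By Definition 2.2(b), each $z$ has a set $K$ of $r\tilde r+1$ positive integers such that $\phi_z(kT)\neq0$ for all $k\in K$. There are only countably many sets of this size. So one $K$ works on a further subset $B$ of positive probability.

By (B.2), Lemma B.2 applies on $B$ with $\omega=e^{\mathrm iT\Delta}$, $\ell_k(w)=\sum_lw_l\phi_l(kT)$ and $\tilde\ell_k(\tilde w)=\sum_l\tilde w_l\tilde\phi_l(kT)$. Thus $e^{\mathrm iT\Delta}$ is constant on a subset of $B$ of positive probability. On that subset $\Delta$ takes countably many values, so $\Delta(Z)$ has an atom outside $D$. This is a contradiction. ∎

### B.2 Proof of Theorem 2 and Corollary 2.1

Put $\theta=\mathbb E[\epsilon(1)-\epsilon(0)]$. For $q\in\mathcal S^\perp$, Definition 2.3 gives
$$\mathbb E[q(Z)(\epsilon-\theta A)]=\mathbb E[q(Z)\epsilon(0)]+\mathrm{Cov}\{Aq(Z),\epsilon(1)-\epsilon(0)\}=0.$$
So $(g,\theta)$ solves (2.2), and the ATE equals $\theta+\mathbb E[g(1,Z)-g(0,Z)]$.

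Let $(\tilde g,\tilde\theta)$ be any solution, and define $\Delta$ and $\delta$ as in (B.1). Subtracting the two conditional means shows that
$$s:=\Delta+(\delta+\theta-\tilde\theta)\,p\in\mathcal S.$$
Strong relevance implies that $p(Z)$ has no atoms, so Theorem 1 applies. Up to a null set, the range of $Z$ is therefore a countable union of sets of positive probability on each of which $(\Delta,\delta)$ is constant.

Consider one such set, with values $(\Delta_0,\delta_0)$. If $\delta_0+\theta-\tilde\theta\ne0$, then on this set $p$ agrees with $(s-\Delta_0)/(\delta_0+\theta-\tilde\theta)$, which belongs to $\mathcal S$. This contradicts strong relevance. Hence $\delta+\theta-\tilde\theta=0$ almost surely, that is,
$$\tilde\theta+\tilde g(1,Z)-\tilde g(0,Z)=\theta+g(1,Z)-g(0,Z).$$
This proves the theorem.

In the corollary, the law of $\tilde\epsilon$ equals its conditional law given $Z$, so by (B.1) it has an exponential moment. The theorem with $\mathcal S=\mathbb R$ and $\theta=\tilde\theta=0$ gives $\delta=0$. Conditional means in (B.1) then give $\Delta=\mathbb E\tilde\epsilon-\mathbb E\epsilon$. ∎

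### B.3 Proof of Theorem 3

*Part (a).* Let $\tilde g$ come from another structure with the same observed law. Then $\tilde\epsilon=Y-\tilde g(A,Z)$ has finite rank. Suppose that $\Pr\{\delta(Z)\ne0\}>0$. By Theorem 1, there is a set $B$ of positive probability on which $(\Delta,\delta)$ equals a constant $(\Delta_0,\delta_0)$ with $\delta_0\ne0$.

Let $I_B$ be the indicator of $B$, and let $\mathcal V$ be the span of the functions $I_Bw_l$ and $I_B\tilde w_l$ from Section B.1. For every $q\in L_2(Z)$ orthogonal to $\mathcal V$,
$$0=\mathbb E\big[qI_B\{e^{-\mathrm it\Delta_0}\tilde\phi_Z(t)-\phi_Z(t)\}\big]=(e^{\mathrm it\delta_0}-1)\,\mathbb E[qI_BAe^{\mathrm it\epsilon}].$$
The last expectation is continuous in $t$ and vanishes on a dense set, so it vanishes everywhere. By uniqueness of Fourier transforms, $\mathbb E[qI_BA\,I\{\epsilon\in C\}]=0$ for all Borel sets $C$. Thus $I_B\Pr(A=1,\epsilon\in C\mid Z)\in\mathcal V$ for all $C$. By Proposition 1, selection has finite rank on $B$, contrary to the assumption.

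*Part (b).* Let selection have finite rank on a set $B$ of positive probability. For any real $\delta_0$, set
$$\tilde\epsilon=\epsilon+\delta_0I_B(Z)A,\qquad \tilde g(a,z)=g(a,z)-\delta_0I_B(z)a.$$
The observed data are unchanged. The conditional law of $\tilde\epsilon$ is that of $\epsilon$, minus $M_z$, plus the translate of $M_z$ by $\delta_0$. It therefore has finite rank. The ATE changes by $-\delta_0\Pr(Z\in B)$, which is arbitrary. ∎

### B.4 Proof of Theorem 4

*Step 1: concentration.* Let $\hat\mu_{az}(t)$ be the average of $I\{A=a\}e^{\mathrm it\epsilon}$ over the observations with $Z=z$, and let $\mu_{az}(t)$ be its conditional expectation. Condition on the instruments. By Hoeffding's inequality, at any fixed $t$ the real and imaginary parts of $\hat\mu_{az}-\mu_{az}$ each exceed $3\hat r$ in absolute value with probability at most $2n^{-9/2}$.

Apply this on the grid of spacing $1/n$ in $[-n,n]$. The Lipschitz constant of $\hat\mu_{az}-\mu_{az}$ is at most $M$ plus the group average of $|\epsilon|$, which is uniformly $O_p(1)$. Hence, with probability tending to one uniformly,
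$$\max_{a,z}\sup_{|t|\le n}|\hat\mu_{az}(t)-\mu_{az}(t)|\le5\hat r,\qquad r_n\le\hat r\le(2/\kappa)^{1/2}r_n.$$
We work on this event. Since
$$\hat\chi_z(t;b)=e^{\mathrm its(z)}\{\hat\mu_{0z}(t)+e^{\mathrm it(\beta-b)}\hat\mu_{1z}(t)\},$$
each $\hat\chi_z(t;b)$ is within $10\hat r$ of its population value, for all $b$ and all $|t|\le n$. Taking $c=s(1)-s(0)$ shows that $\beta\in\mathcal C_n$.

Now let $b\in\mathcal C_n$. Put $\delta=\beta-b$, $\eta=40\hat r$ and $\rho=p(1)-p(0)$. Define
$$m_z(t)=\mathbb E[Ae^{\mathrm it\epsilon}\mid Z=z],\qquad\psi_z(t)=\mathbb E[e^{\mathrm it(\epsilon+\delta A)}\mid Z=z]=\phi(t)+(e^{\mathrm it\delta}-1)m_z(t).$$
After absorbing $s(1)-s(0)$ into $c$, there is a real $c$ such that
$$|\psi_1(t)-e^{\mathrm itc}\psi_0(t)|\le\eta\qquad\text{for }|t|\le n. \tag{B.3}$$

*Step 2: low frequencies locate $c$.* Put $\vartheta=\kappa/36$ and $t_0=\vartheta/(M+|\delta|)$. For $0\le t\le t_0$,
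$$|\psi_0(t)-1|\le\vartheta,\qquad|m_z(t)-p(z)|\le\vartheta,\qquad|e^{\mathrm it\delta}-1-\mathrm it\delta|\le\vartheta t|\delta|.$$
These bounds give $|\psi_1-\psi_0-\mathrm it\delta\rho|\le3\vartheta t|\delta|$. We also have the identity
$$(e^{\mathrm itc}-1-\mathrm it\delta\rho)\psi_0=(e^{\mathrm itc}\psi_0-\psi_1)+(\psi_1-\psi_0-\mathrm it\delta\rho)+\mathrm it\delta\rho(1-\psi_0).$$
Together with (B.3), it yields
$$|e^{\mathrm itc}-1-\mathrm it\delta\rho|\le5\vartheta t|\delta|+2\eta.$$
Take $n$ so large that $\eta\le1/9$. Then $|e^{\mathrm itc}-1|\le\tfrac32t|\delta|+2\eta<1$ throughout $[0,t_0]$. By continuity $|t_0c|<\pi/3$, and so $|t_0c|\le2t_0|\delta|+3\eta$. Using $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ at $x=t_0c$, we obtain
$$|c-\delta\rho|\le9\vartheta|\delta|+3\eta(M+|\delta|)/\vartheta. \tag{B.4}$$

*Step 3: the frequency $2\pi/\delta$.* Suppose that $|\delta|\ge24M\eta/(\kappa\vartheta)$. Otherwise the first alternative in part (a) holds. For large $n$, (B.4) gives $|c/\delta-\rho|\le\kappa/2$. By (4.1), $c/\delta$ is then at distance at least $\kappa/2$ from the integers. Hence $|1-e^{2\pi\mathrm ic/\delta}|\ge2\kappa$.

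The frequency $T=2\pi/\delta$ satisfies $|T|\le n$ for large $n$, and $\psi_0(T)=\psi_1(T)=\phi(T)$. So (B.3) gives $|\phi(T)|\le\eta/(2\kappa)$. This proves part (a).

*Step 4: part (b).* Since $\phi$ is continuous and has no zeros, part (a) forces $\delta\to0$ uniformly over $b\in\mathcal C_n$. By (B.4), $c\to0$ as well.

Let $d=m_1-m_0$, so that $d(0)=\rho$. Since $\lambda(1,\epsilon)-\lambda(0,\epsilon)$ is not constant, uniqueness of Fourier transforms gives a point $t_1\ne0$ with $d(t_1)\ne\rho\phi(t_1)$. Define
$$\|(\delta,c)\|=\sup_{|t|\le|t_1|}|t|\,|\delta d(t)-c\phi(t)|.$$
This is a norm on $\mathbb R^2$. Indeed, if it vanishes, letting $t\to0$ gives $c=\delta\rho$, and then $t=t_1$ gives $\delta=0$. Uniformly on $|t|\le|t_1|$,
$$\psi_1(t)-e^{\mathrm itc}\psi_0(t)=\mathrm it\{\delta d(t)-c\phi(t)\}+O(\delta^2+c^2).$$
Thus (B.3) implies $|\delta|+|c|=O(\eta)=O(r_n)$. ∎

### B.5 Proof of Theorem 5

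*Part (a).* We approximate $f$ by a density to which the construction (A.1) applies. Translate so that the mode is zero, and choose $a>0$ with $f\ge f(0)/2$ on $[-2a,2a]$. Let $\chi$ equal zero to the left of $-a$, equal one to the right of $a$, and be linear in between. For $0<\delta<a$, define
$$L(e)=\delta\sum_{j\ge0}f(e-j\delta),\qquad Q(e)=\delta\sum_{j\ge1}f(e+j\delta),\qquad W=L+Q,$$
$$H=(1-\chi)L+\chi(1-Q)=L-\chi(W-1).$$
The function $W$ is continuous and $\delta$-periodic, and its Fourier coefficients are the values $\phi(2\pi k/\delta)$, $k\in\mathbb Z$. It is also a Riemann sum for $\int f=1$. Hence
$$\|W-1\|_\infty\le2\sum_{k\ge1}|\phi(2\pi k/\delta)|\qquad\text{and}\qquad\|W-1\|_\infty\le2\delta f(0). \tag{B.5}$$

We claim that $H$ is a distribution function when $\delta$ is small. It is continuous. By unimodality it is nondecreasing outside $[-a,a]$, with limits zero and one. Since $f'$ is integrable, $L$ and $Q$ are locally absolutely continuous and may be differentiated term by term. Let $v$ be the total variation of $f'$. Comparing Riemann sums with integrals gives $|L'-f|\le\delta v$ and $|Q'+f|\le\delta v$ almost everywhere. On $[-a,a]$, therefore,
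$$H'=(1-\chi)L'-\chi Q'-\chi'(W-1)\ge f(0)/2-\delta v-\delta f(0)/a,$$
which is positive for small $\delta$. This proves the claim.

Use (A.1) with $\eta$ distributed according to $H$, $\Pr(Z=1)=1/2$, $p(0)=1/4$ and $p(1)=3/4$. We obtain one observed law with two representations, whose effects are $0$ and $-\delta$. Both errors have density
$$f_\delta(e)=\frac{H(e)-H(e-\delta)}{\delta}=f(e)-\frac{\chi(e)-\chi(e-\delta)}{\delta}\{W(e)-1\}.$$
The difference $f_\delta-f$ vanishes outside $[-2a,2a]$ and is at most $\|W-1\|_\infty/(2a)$ in absolute value. Since $f\ge f(0)/2$ on that interval,
$$\|\sqrt{f_\delta}-\sqrt f\|_2\le C_f\|W-1\|_\infty$$
for a constant $C_f$.

In each representation, replace $f_\delta$ by $f$, keeping $\beta$, $s$ and the selection function fixed. Each replacement moves the observed law by at most $C_f\|W-1\|_\infty$ in Hellinger distance. By the second bound in (B.5), the propensity scores change by $O(\delta)$. So for small $\delta$, both new structures belong to $\mathcal P(f)$.

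Their $n$-sample laws are within total variation distance $2\sqrt n\,C_f\|W-1\|_\infty$. By the first bound in (B.5), this is less than $1-2\alpha$ if $c_0$ is small enough. If $R<\delta/2$, no estimate is within $R$ of both effects. The two error probabilities then sum to more than $2\alpha$, so $R_n(f)\ge\delta/2$.

*Part (b).* For the three families, $|\phi(t)|$ equals
$$e^{-\sigma^2t^2/2},\qquad\frac{\pi\sigma t}{\sinh(\pi\sigma t)},\qquad\frac1{1+\sigma^2t^2},$$
respectively. By Theorem 4(a), with probability tending to one uniformly over $\mathcal P(f)$, we have $\beta\in\mathcal C_n\subseteq[\beta-\delta_n,\beta+\delta_n]$. Here, respectively,
$$\delta_n\sim\frac{2\pi\sigma}{\sqrt{\log n}},\qquad\delta_n\sim\frac{4\pi^2\sigma}{\log n},\qquad\delta_n=O(r_n^{1/2}).$$
On that event $|\hat\beta-\beta|\le\delta_n/2$, which gives the upper bounds.

All three densities satisfy the conditions of part (a). In the first two cases, take $\delta=(1-\varepsilon)\delta_n$ for any fixed $\varepsilon\in(0,1)$. The sum in part (a) is then $o(n^{-1/2})$, and letting $\varepsilon\to0$ gives the matching lower bounds. In the Laplace case the sum is $O(\delta^2)$, so part (a) applies with $\delta$ a small multiple of $n^{-1/4}$. ∎

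## C Proof of Lemmas

We use four standard facts from algebra (Eisenbud, 1995; Lang, 2002).

- **Hilbert basis theorem.** In a polynomial ring in finitely many variables over a field, every nonempty family of ideals has a maximal member.
- **Nullstellensatz.** Let $\mathbb K$ be a subfield of an algebraically closed field $\mathbb P$. Suppose that a polynomial over $\mathbb K$ vanishes at all common zeros, over $\mathbb P$, of a family of polynomials over $\mathbb K$. Then a power of it lies in the ideal that the family generates over $\mathbb K$.
- **Newton–Puiseux theorem.** The field $\mathbb P=\bigcup_{q\ge1}\mathbb C((T^{1/q}))$ of formal Puiseux series is algebraically closed.
- **Extension of valuations.** A valuation on a field extends to every larger field, with values in a possibly larger ordered abelian group.

### C.1 Proof of Lemma B.1

We first treat $T$ as a formal variable, and then transfer the conclusion to all but countably many real $T$.

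Let $\mathcal O$ be the ring of real-analytic functions of $T\in\mathbb R$ with complex values. By the identity theorem, Taylor expansion at zero embeds $\mathcal O$ in $\mathbb P$. Let $\mathbb K\subset\mathbb P$ be its field of fractions. Consider the equations
$$\sum_lw_l=1,\qquad\sum_l\tilde w_l=1,\qquad\sum_l\tilde w_l\tilde\phi_l(kT)=\omega^k\sum_lw_l\phi_l(kT)\quad(k\ge1). \tag{C.1}$$
They are polynomial equations in $(w,\tilde w,\omega)$ with coefficients in $\mathcal O$.

Let $G_j$ and $\tilde G_j$ be the $j$th Taylor coefficients at zero of $\sum_lw_l\phi_l$ and $\sum_l\tilde w_l\tilde\phi_l$. They are linear forms in $w$ and $\tilde w$. Define polynomials with complex coefficients by
$$D_j=\tilde G_j-\sum_{m=0}^j\frac{(\tilde G_1-G_1)^m}{m!}\,G_{j-m},\qquad j\ge0.$$

*Step 1: every solution of (C.1) over $\mathbb P$ is a zero of every $D_j$.* The coordinates of a solution lie in $\mathbb C((T^{1/q}))$ for some $q$. Introduce a new variable $x$, and put
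$$\Gamma(x)=\sum_lw_l\phi_l(xT),\qquad\tilde\Gamma(x)=\sum_l\tilde w_l\tilde\phi_l(xT).$$
These are Laurent series in $T^{1/q}$ whose coefficients are polynomials in $x$. They are nonzero, since both equal one at $x=0$. Let $P(x)T^\gamma$ and $\tilde P(x)T^{\tilde\gamma}$ be their terms of lowest order in $T$.

For all large integers $k$, both $P(k)$ and $\tilde P(k)$ are nonzero. Since $\tilde\Gamma(k)=\omega^k\Gamma(k)$, we have $\omega\ne0$. Let $\omega_0T^\nu$ be its lowest term. Then, for all large $k$,
$$\tilde\gamma=\gamma+k\nu,\qquad\tilde P(k)=\omega_0^kP(k).$$
The first equation gives $\nu=0$. The second gives
$$\omega_0=\lim_{k\to\infty}\frac{\tilde P(k+1)P(k)}{\tilde P(k)P(k+1)}=1.$$
Therefore $\omega=\exp\xi$ for a series $\xi$ that contains only positive powers of $T$.

The coefficients of $\exp(x\xi)$ are again polynomials in $x$. Each coefficient of $\tilde\Gamma(x)-\exp(x\xi)\Gamma(x)$ is thus a polynomial in $x$ that vanishes at every positive integer. So the whole series is zero. Collecting the terms in $x^j$ gives
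$$\tilde G_jT^j=\sum_{m=0}^j\frac{\xi^m}{m!}\,G_{j-m}T^{j-m}.$$
Since $G_0=1$, the case $j=1$ gives $\xi/T=\tilde G_1-G_1$. Hence $D_j=0$ for all $j$.

*Step 2: transfer to real $T$.* By the Nullstellensatz, some power $D_j^{n_j}$ lies in the ideal generated by (C.1) over $\mathbb K$. This membership involves finitely many of the equations and finitely many coefficients. After clearing denominators, we obtain a nonzero $h_j\in\mathcal O$ such that $h_jD_j^{n_j}$ lies in the ideal generated by (C.1) in $\mathcal O[w,\tilde w,\omega]$. The resulting identity can be evaluated at any real $T$.

Let $N$ be the union of the zero sets of the functions $h_j$. It is countable, because each $h_j$ is analytic and not identically zero. If $T\notin N$ and complex numbers $(w,\tilde w,\omega)$ solve (C.1) at $T$, then $D_j=0$ for every $j$. So $\tilde G(t)$ and $e^{ct}G(t)$, with $c=\tilde G_1-G_1$, have the same Taylor series at zero. Both are analytic, so they agree on $\mathbb R$. ∎

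### C.2 Proof of Lemma B.2

For each $B'\subseteq B$ of positive probability, let $I(B')$ be the ideal of complex polynomials $P$ such that $P(w,\tilde w,\omega)=0$ almost everywhere on $B'$. By the Hilbert basis theorem, we can choose $B'$ so that $I=I(B')$ is maximal among these ideals.

The ideal $I$ is prime. To see this, note first that $1\notin I$. Suppose that $PQ\in I$ and $P\notin I$. The subset $B''$ of $B'$ on which $P\ne0$ has positive probability, and $Q\in I(B'')$. Since $I(B'')\supseteq I$, maximality gives $Q\in I$.

Let $\mathbb L$ be the field of fractions of the quotient ring by $I$, and regard $w_l$, $\tilde w_l$ and $\omega$ as elements of $\mathbb L$. The relations $\omega^k\ell_k(w)=\tilde\ell_k(\tilde w)\ne0$ hold in $\mathbb L$. If $\omega$ is algebraic over $\mathbb C$, it equals a complex number. Then $\omega$ is almost everywhere constant on $B'$, as required.

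Otherwise, the order of vanishing at $\omega=0$ is a valuation on $\mathbb C(\omega)$. Extend it to a valuation $v$ on $\mathbb L$. Then $v(\omega)=1$, and $v$ vanishes on nonzero complex numbers. Nonzero elements with distinct valuations are linearly independent over $\mathbb C$. Hence $v$ takes at most $r$ values on the nonzero elements of the span of the $w_l$, and at most $\tilde r$ values on those of the span of the $\tilde w_l$. But
$$k=v\{\tilde\ell_k(\tilde w)\}-v\{\ell_k(w)\}$$
for more than $r\tilde r$ integers $k$, which is impossible. ∎
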